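\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\pl}{\operatorname{pl}}

\title{The Detection Boundary of Significance Tests\\ for Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how large the mean squared partial derivative of a regression function must be for a variable to be detectable, when the function is a ReLU network with $L$ hidden layers, arbitrary width and a known bound on its path norm. The dimension $d\ge2$ and the depth are fixed, the errors are sub-Gaussian, and the unknown feature density is bounded above and below. Up to logarithmic factors, the boundary is $n^{-1/(3+\gamma_{L-1})}$, where $\gamma_0=0$, $\gamma_1=2(d-1)/(d+2)$ and $\gamma_{k+1}=2(d-1)/(d+3-2\gamma_k)$ for $k\ge1$. The gradient statistic of one suitably fitted network attains it for all variables at once, although the fit is not computationally efficient. Testing a single variable turns out to be as hard as estimating the entire gradient. These statements cover all $d$ and $L$ except $d=3$ with $L\ge3$, where we locate the exponent between $1/4$ and $11/43$.
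\end{abstract}

\section{Introduction}

Users of a neural network regression often need to know which variables matter. Horel and Giesecke (2020) proposed to decide this by testing whether
\[
\lambda_j=\int\Big(\frac{\partial f_0(x)}{\partial x_j}\Big)^2d\mu(x)
\]
vanishes, where $f_0$ is the regression function and $\mu$ is a weight measure. Their statistic is the same integral for a fitted network, and it also serves to rank the variables. They treat one hidden layer, because the entropy bounds available for deeper networks were too weak for their argument, and their theory concerns the null hypothesis. Two basic questions remain. How small a value of $\lambda_j$ can any valid test detect? And what does depth do to the answer?

This paper answers both questions for ReLU networks of bounded path norm and unrestricted width, in fixed dimension $d$, with sub-Gaussian errors and a feature density bounded above and below. Up to logarithmic factors, the smallest detectable $\lambda_j$ with $n$ observations is $n^{-1/3}$ for one hidden layer and
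\[
n^{-(d+2)/(5d+4)}
\]
for two. For $d\ne3$, an explicit recursion gives the exponent at every depth. For $d\ge4$, each additional layer makes the problem polynomially harder.

The exponents have a geometric explanation. The hardest alternatives are ridges of height and width $h$ that run along an unknown hypersurface. Such a ridge has $\lambda_j$ of order $h$ and signal energy $nh^3$. The last hidden layer creates the ridge, and the preceding $L-1$ layers draw the hypersurface. We show that it takes about $h^{-\gamma_{L-1}}$ bits to describe what they can draw. The boundary is the value of $h$ at which the energy equals this description length.

The result has several consequences, in the same setting and again up to logarithms. First, the statistic of Horel and Giesecke is minimax optimal if it is computed from a suitable fit. One fit gives valid tests, confidence intervals and rankings for all variables. Second, testing is as hard as estimating the full gradient, in contrast with classical smoothness classes. Third, knowledge of the feature distribution does not help. Finally, a test can adapt to the true depth given only an upper bound on it. Our procedures are conservative and involve exponentially many moment conditions. They establish what is statistically possible, and we do not offer them as algorithms.

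After a review of earlier work, Section \ref{S:2} sets up the model. Section \ref{S:3} presents the statistical results, and Section \ref{S:4} presents the geometric results behind them. Section \ref{S:5} concludes. The appendix contains the proofs.

\subsection{Related Literature}

Significance tests based on partial derivatives go back at least to Racine (1997), who used kernel regression. Work after Horel and Giesecke (2020) includes tests for black-box learners (Dai, Shen and Pan, 2021; Giesecke, Horel and Jirachotkulthorn, 2025) and false discovery control from input sensitivities (Sawaya, 2025). Lundborg et al.\ (2024) attain the minimax separation for conditional mean independence over H\"older classes. They measure separation by explained variance. Ingster and Suslina (2003) give the classical theory, in which testing is usually polynomially easier than estimation.

For one hidden layer, the minimax rate for estimating the function itself is known (Parhi and Nowak, 2021; Yang and Zhou, 2023). Convergence rates for network derivatives have been obtained for shallow networks (Li and Lu, 2024), for deep networks with smooth activations (Wu and Li, 2024), and for smooth targets under a gradient penalty (Xu and Yang, 2026). For deep classes, Barron and Klusowski (2019) bound the Rademacher complexity, and Nakhleh and Nowak (2026) bound the second-order variation along lines. We know of no earlier determination of the fixed-dimensional rate, for testing $\lambda_j$ or for estimating the gradient, over a path norm ball with two or more hidden layers.

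Our proofs borrow several devices. Partitioning according to $x+\nabla\Phi(x)$ for a convex $\Phi$ comes from Dudley (1974). The smallness of the singular sets of convex functions is classical (Zaj\'i\v{c}ek, 1979; Alberti, Ambrosio and Cannarsa, 1992). Matou\v{s}ek (1996) and Siegel (2023) treat shallow networks with small groups of points on which affine functions cancel. We pass to convex hulls by Maurey's sampling method at several levels, as in Carl, Kyrezi and Pajor (1999). The estimator combines minimax linear weights (Donoho, 1994; Hirshberg and Wager, 2021) with a multiscale residual criterion (Nemirovski, 2000). The lower bound is inspired by the hidden paths of Arias-Castro et al.\ (2008), and its moment calculation resembles local nondeterminism (Berman, 1973). The new ingredients are the two entropy theorems of Section \ref{S:4} and the random hypersurface used for Theorem \ref{T:lower}.

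\section{Model, Hypotheses, and Test Statistic}\label{S:2}

We observe $n\ge3$ independent copies $(X_i,Y_i)$ of
\[
Y=f_0(X)+\epsilon,\qquad X\in\X=[-1,1]^d,\quad d\ge2.
\]
Let $\F_0$ consist of the functions $a_0+a^\top x$ on $\R^d$ with $|a_0|+\|a\|_1\le1$. Write $u_+=\max(u,0)$, and let $\F_{k+1}$ be the closure, under locally uniform convergence, of
\[
\Big\{\sum_{r=1}^Kb_r(u_r)_+:\ K<\infty,\ u_r\in\F_k,\ \sum_r|b_r|\le1\Big\}.
\]
Thus $B\F_L$ is the closure of the ReLU networks with $L$ hidden layers and path norm at most $B$ (Barron and Klusowski, 2019, Theorem 1). Each $\F_k$ is compact, convex and symmetric. Its members are $1$-Lipschitz and satisfy $|f(x)|\le\max(1,\|x\|_\infty)$. Since $(u_+)_+=u_+$, we have $\F_k\subset\F_{k+1}$ for $k\ge1$.

\begin{assumption}\label{A}
For known constants $L\ge1$, $B>0$, $\sigma>0$ and $\kappa\ge2^d$:
\begin{enumerate}
\item $f_0\in B\F_L$;
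\item the law $P$ of $X$ and the weight measure $\mu$ have Lebesgue densities on $\X$ with values in $[1/\kappa,\kappa]$;
\item $\E[e^{y\epsilon}\mid X]\le e^{\sigma^2y^2/2}$ for all $y\in\R$.
\end{enumerate}
\end{assumption}

The law $P$ is unknown and its density need not be continuous. With $\partial_j=\partial/\partial x_j$, we test
\[
H_0:\lambda_j=0\quad\text{against}\quad H_A:\lambda_j\ge\rho,\qquad\lambda_j=\int_\X(\partial_jf_0)^2d\mu.
\]
Fix $\alpha\in(0,1/2)$. The \emph{detection boundary} $\rho_n^\star$ is the infimum of the $\rho$ for which some test has size at most $\alpha$ and power at least $1-\alpha$, uniformly over the laws in Assumption \ref{A}. Given a fitted network $f_n$, the test statistic is
\[
\lambda_j^n=\int_\X(\partial_jf_n)^2d\mu.
\]
We take $\mu$ to be known. The boundary for $\mu=P$ has the same order, because replacing $P$ by Lebesgue measure changes $\lambda_j$ by a factor of at most $\kappa$.

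Put $q=d-1$ and define
\begin{equation}\label{gamma}
\gamma_0=0,\qquad\gamma_1=\frac{2q}{q+3},\qquad\gamma_{k+1}=\frac{2q}{q+4-2\gamma_k}\quad(k\ge1).
\end{equation}
The map in this recursion is increasing and has fixed points $2$ and $q/2$. Moreover,
\[
\gamma_{k+1}-\gamma_k=\frac{(2-\gamma_k)(q-2\gamma_k)}{q+4-2\gamma_k}\qquad(k\ge1).
\]
Hence $\gamma_k<2$ and $\gamma_k$ increases to $\min(2,q/2)$, strictly if $d\ge3$. For $k\ge1$, we have $\gamma_k=1/2$ if $d=2$ and $\gamma_k\ge1$ if $d\ge4$. We write
\[
\gamma=\gamma_{L-1},\qquad\rho_n=n^{-1/(3+\gamma)}.
\]
Our upper and lower bounds match under the condition
\begin{equation}\label{R}
d\ne3\quad\text{or}\quad L\le2.\tag{R}
\end{equation}

Constants $c,C>0$ depend only on $d,L,B,\sigma,\kappa$ and may change from line to line. For $0<x\le1$, $\pl(x)$ stands for $C\log^C(e/x)$. A dyadic number is an integer power of $2$, and $\|\cdot\|_2$ is the Lebesgue $L^2(\X)$ norm.

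\section{Asymptotic Analysis}\label{S:3}

We first construct a network with an accurate gradient. We then derive the size and power of the test, and finally show that no test does substantially better.

\subsection{Accuracy of Neural Network Estimator}

The construction rests on the following fact. The size of a partial derivative of a network is controlled by finitely many integrals of the network itself.

\begin{proposition}[Probes for a partial derivative]\label{P:probes}
Assume \eqref{R}, and let $j\le d$ and a dyadic $t\le1$ be given. For each dyadic $w\in[t,1]$ there is a finite set $\Z_{j,w}\subset L^2(\X)$ such that:
\begin{enumerate}
\item $\log|\Z_{j,w}|\le w^2t^{-2-\gamma}\pl(t)$;
\item every $\zeta\in\Z_{j,w}$ has $\|\zeta\|_2\le1/w$ and is orthogonal to the functions that do not depend on $x_j$;
\item every $g\in\F_L$ satisfies
\[
\|\partial_jg\|_2\le C\sum_w\max_{\zeta\in\Z_{j,w}}\Big|\int_\X g\zeta\,dx\Big|+C\sqrt{t\log(e/t)}.
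\]
\end{enumerate}
\end{proposition}

Take the dyadic $t$ with $\rho_n/2<t\le\rho_n$. Because $P$ is unknown, we convert each probe $\zeta\in\Z_{j,w}$ into sample weights. Let $a^\zeta\in\R^n$ minimize the imbalance
\begin{equation}\label{imbalance}
\sup_{g\in\F_L}\Big|\int_\X g\zeta\,dx-\frac1n\sum_{i=1}^na_ig(X_i)\Big|\qquad\text{subject to}\qquad\frac1n\sum_{i=1}^na_i^2\le\frac{2\kappa}{w^2},
\end{equation}
taking the minimizer of least norm. The weights depend on the features only. Define
\[
M_n(f)=\max_{j,w}\max_{\zeta\in\Z_{j,w}}\Big|\frac1n\sum_{i=1}^na_i^\zeta\big(Y_i-f(X_i)\big)\Big|.
\]
The estimator $f_n$ is a finite network in $B\F_L$ with $M_n(f_n)\le\inf_{B\F_L}M_n+1/n$. For measurability, take the first such network in a fixed dense sequence.

\begin{theorem}[Accuracy of the gradient]\label{T:est}
Under Assumption \ref{A} and \eqref{R}, there is a constant $C_0$, depending only on $d,L,B,\sigma,\kappa$, such that with probability at least $1-2/n$,
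\[
\sum_{j=1}^d\|\partial_jf_n-\partial_jf_0\|_2^2\le\rho_n\log^{C_0}n.
\]
\end{theorem}

\subsection{Size and Power of Test}

Set $c_n=\kappa\rho_n\log^{C_0}n$, and declare variable $j$ significant when $\lambda_j^n>c_n$. The triangle inequality in $L^2(\mu)$ gives the following.

\begin{corollary}[Simultaneous inference]\label{C:test}
Under the conditions of Theorem \ref{T:est}, with probability at least $1-2/n$,
\[
\big|(\lambda_j^n)^{1/2}-\lambda_j^{1/2}\big|\le c_n^{1/2}\qquad\text{for all }j.
\]
On this event no variable with $\lambda_j=0$ is declared significant, and every variable with $\lambda_j>4c_n$ is. Also, $\lambda_j^n>\lambda_{j'}^n$ whenever $\lambda_j^{1/2}-\lambda_{j'}^{1/2}>2c_n^{1/2}$.
\end{corollary}

For testing alone, it is enough that $L$ is an upper bound on the depth.

\begin{proposition}[Adaptation to depth]\label{P:adapt}
Under Assumption \ref{A} and \eqref{R}, there is a test of $H_0$ with size at most $2/n$ that has the following property for every $k\in\{1,\dots,L\}$. Its power is at least $1-2/n$ whenever $f_0\in B\F_k$ and $\lambda_j\ge n^{-1/(3+\gamma_{k-1})}\log^Cn$.
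\end{proposition}

\subsection{Detection Boundary}

The lower bound holds even when the design and the error law are known and the null hypothesis is simple.

\begin{theorem}[Undetectable influence]\label{T:lower}
Let $d\ge2$ and $L\ge1$. Let $X$ be uniform on $\X$, and let $\epsilon\sim N(0,\sigma^2)$ be independent of $X$. There is $c>0$ such that, uniformly over tests $T$,
\[
\inf\big\{\E_{f_0}T:\ f_0\in B\F_L,\ \lambda_j\ge c\rho_n\log^{-4}n\big\}\le\E_0T+o(1),
\]
where $\E_0$ refers to $f_0=0$.
\end{theorem}

\begin{theorem}[Detection boundary]\label{T:main}
Under Assumption \ref{A} and \eqref{R}, for all large $n$,
\[
c\,n^{-1/(3+\gamma_{L-1})}\log^{-4}n\ \le\ \rho_n^\star\ \le\ n^{-1/(3+\gamma_{L-1})}\log^Cn.
\]
The same bounds hold for the smallest squared $L^2(\mu)$ error with which $\nabla f_0$ can be estimated with probability at least $1-\alpha$, uniformly over the model. If $d=3$ and $L\ge3$, the lower bound still holds, and the upper bound holds with $n^{-1/4}\log^Cn$ on the right.
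\end{theorem}

Table \ref{tab} lists some exponents. In the excluded case $\gamma_{L-1}\ge\gamma_2=10/11$, so the exponent lies between $1/4$ and $11/43$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
 & $L=1$ & $L=2$ & $L=3$ & $L=4$ & limit in $L$\\ \hline
$d=2$ & $1/3$ & $2/7$ & $2/7$ & $2/7$ & $2/7$\\ \hline
$d=4$ & $1/3$ & $1/4$ & $5/21$ & $23/99$ & $2/9$\\ \hline
$d=5$ & $1/3$ & $7/29$ & $5/22$ & $13/59$ & $1/5$\\ \hline
$d=8$ & $1/3$ & $5/22$ & $41/193$ & $311/1507$ & $1/5$\\ \hline
\end{tabular}
\caption{The exponent $1/(3+\gamma_{L-1})$ of the detection boundary.}\label{tab}
\end{table}

\section{Describing the Slopes of a Network}\label{S:4}

For a class $\mathcal G$ and a seminorm $\|\cdot\|$, let $H(\tau,\mathcal G,\|\cdot\|)$ be the logarithm of the least number of sets of diameter at most $\tau$ that cover $\mathcal G$. For $E\subset\R^d$, let $\|\cdot\|_E$ be the supremum norm on $E$.

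\subsection{Entropy on Singular Sets}

The slope of $u_+$ is determined by the slope of $u$ and the sign of $u$. Accurate values of $u$ are therefore needed only where $u$ crosses zero steeply. We will see that these places lie near the singular set of a convex function. On such a set, the entropy of a network class is governed by the dimension $q=d-1$.

\begin{theorem}[Entropy on a singular set]\label{T:trace}
Let $\Psi:\R^d\to\R$ be convex and $2^{L+1}$-Lipschitz, with subdifferential $\partial\Psi$. For $b,\tau\in(0,1]$, let
\[
\Sigma=\{x\in[-6,6]^d:\operatorname{diam}\partial\Psi(x)\ge b\}.
\]
Under \eqref{R}, for $0\le k\le L-1$,
\[
H(\tau,\F_k,\|\cdot\|_\Sigma)\le b^{-1}\tau^{-\gamma_k}\pl(\tau).
\]
Without \eqref{R}, the bound holds with $q/2$ in place of $\gamma_k$.
\end{theorem}

\subsection{Entropy of Slopes}

By symmetry we may consider the first variable. From now on, a \emph{segment} is a closed segment parallel to the first basis vector $e_1$. The slope of $g$ at resolution $w$ is measured by
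\[
[g]_w=w^{-1}\sup\big\{|g(x)-g(x')|:[x,x']\subset\X\text{ is a segment of length at most }w\big\}.
\]

\begin{theorem}[Entropy of slopes]\label{T:slope}
Under \eqref{R}, for $0\le k\le L$, $b\in(0,1]$ and dyadic $w\le1$,
\[
H(b,\F_k,[\,\cdot\,]_w)\le b^{-2}(bw)^{-\gamma}\pl(bw).
\]
\end{theorem}

The exponent for a network of depth $L$ is $\gamma=\gamma_{L-1}$. The last layer adds nothing to the power of $1/w$.

\section{Conclusion}\label{S:5}

We have found, up to logarithmic factors, the detection boundary of gradient-based significance tests for ReLU networks of bounded path norm, at every fixed depth and dimension except $d=3$ with $L\ge3$. It coincides with the rate for estimating the gradient and is attained from a single fit. Beyond the excluded case, we leave open the exact logarithmic factors and the rates attainable in polynomial time.

\appendix
\section{Proofs}

Besides the minimax theorem, Gaussian chaining and standard sub-Gaussian inequalities, we use three results from the literature.

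\begin{enumerate}
\item[(F1)] A class \emph{shatters} $x_1,\dots,x_N$ with margin $\tau$ if there are levels $r_i$ such that, for all signs $\xi_i$, some member satisfies $\xi_i(f(x_i)-r_i)\ge\tau$ for all $i$. Suppose that the functions in $\mathcal G$ map a finite set $E$ into $[-6,6]$, that $\tau\le1$, and that no set of more than $N$ points is shattered with margin $\tau/8$. Then $H(\tau,\mathcal G,\|\cdot\|_E)\le C(N+1)\log^2(2|E|/\tau)$. See Anthony and Bartlett (1999, Theorem 12.8).

\item[(F2)] With probability at least $1-1/n$, all $g\in\F_L$ satisfy
\[
\int g^2dP\le\frac2n\sum_{i=1}^ng(X_i)^2+\frac{C\log^3n}{n}.
\]
This is Theorem 1 of Srebro, Sridharan and Tewari (2010) for the square loss, since the worst-case Rademacher complexity of $\F_L$ on $\X$ is at most $Cn^{-1/2}$ (Barron and Klusowski, 2019, Corollary 2).

\item[(F3)] On a ball in $\R^q$, the Sobolev space $H^{(q+3)/2}$ embeds continuously in the variation space of single-layer ReLU networks (Mao, Siegel and Xu, 2024, Theorem 1). In particular, a function of $q$ of the variables with unit Sobolev norm on a ball containing $[-1,1]^q$ agrees on $\X$ with a member of $C\F_1$.
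\end{enumerate}

Say that $\Phi$ \emph{controls} $f$ if $\Phi+f$ and $\Phi-f$ are both convex on $\R^d$. Then $\Phi$ is convex, and along any line, for almost all $y<y'$,
\begin{equation}\label{control}
|f'(y')-f'(y)|\le\Phi'(y')-\Phi'(y).
\end{equation}

\begin{lemma}\label{L:control}
Every $f\in\F_k$ is controlled by a $(2^k-1)$-Lipschitz function. If $u\in\F_{k-1}$, one such function controls both $u$ and $u_+$.
\end{lemma}

\begin{proof}
Affine functions are controlled by $0$. If $\Phi$ controls $u$, then $\Phi+u_+=\max(\Phi+u,\Phi)$ is convex. Hence $2\Phi+u_+$ controls both $u$ and $u_+$. If $\Phi_r$ controls $f_r$, then $\sum|b_r|\Phi_r$ controls $\sum b_rf_r$. For limits, normalize $\Phi(0)=0$ and apply the Arzel\`a--Ascoli theorem.
\end{proof}

\subsection{Entropy Bounds}

\begin{proof}[Proof of Theorem \ref{T:trace}]
The case $k=0$ is clear. We use induction on $k$. Suppose that $\F_k$ shatters $N$ points of $\Sigma$ with margin $\tau$. It suffices to prove
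\begin{equation}\label{fat}
N\le b^{-1}\tau^{-\gamma_k}\pl(\tau).
\end{equation}
Indeed, the functions are $1$-Lipschitz, so we can then apply (F1) on a $\tau/4$-net of $\Sigma$ with at most $C\tau^{-d}$ points.

Identify a function with its vector of values at the $N$ points. Taking half the difference of two functions with opposite sign patterns shows that $\sup_{f\in\F_k}y^\top f\ge\tau\|y\|_1$ for all $y\in\R^N$. As $\F_k$ is compact and convex, its value vectors include all of $[-\tau,\tau]^N$. Define $\theta$ by
\[
N=C_1b^{-1}\theta^{-q},
\]
where $C_1$ is a large constant. We may assume $\theta\le1$, since otherwise \eqref{fat} holds. Let $m=\lfloor N/(2d+4)\rfloor$, so that $m\ge cN$.

\emph{Step 1: groups on which a convex function is nearly affine.} A \emph{grouping} is a family of $m$ disjoint subsets of the $N$ points, each with $d+2$ elements and diameter at most $\sqrt d\,\theta$. Let $\mathcal K$ be the set of $C^1$ convex $2^L$-Lipschitz functions. For $\Phi\in\mathcal K$ and a finite set $S$, put
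\[
e(S,\Phi)=\sum_{x,x'\in S}\big(\nabla\Phi(x)-\nabla\Phi(x')\big)^\top(x-x').
\]
We claim that each $\Phi\in\mathcal K$ admits a grouping with $e(S,\Phi)\le C\theta^2$ for all its groups.

Attach to each point $x$ the convex set $A_x=x+\nabla\Phi(x)+\partial\Psi(x)$. These sets lie in a fixed ball, which meets at most $C\theta^{-d}$ cubes of a grid of side $\theta$. Each $A_x$ has diameter at least $b$, so it meets at least $b/(\sqrt d\,\theta)$ cubes. If $C_1$ is large, then among any $N/2$ or more of the points there are $d+2$ whose sets meet a common cube.

For two such points, choose $y\in A_x$ and $y'\in A_{x'}$ in that cube. Monotonicity of $\partial\Psi$ gives
\[
|x-x'|^2+\big(\nabla\Phi(x)-\nabla\Phi(x')\big)^\top(x-x')\le(y-y')^\top(x-x')\le\sqrt d\,\theta\,|x-x'|.
\]
Both terms on the left are nonnegative. Hence $|x-x'|\le\sqrt d\,\theta$, and the second term is at most $d\theta^2$. Removing such groups one at a time proves the claim.

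\emph{Step 2: one random grouping for all functions.} There are finitely many groupings, $\mathcal K$ is convex, and $e(S,\Phi)$ is linear in $\Phi$. By the minimax theorem, there is a random grouping $\mathcal S$ with
\[
\E\sum_{S\in\mathcal S}e(S,\Phi)\le Cm\theta^2\qquad\text{for all }\Phi\in\mathcal K.
\]
For each set $S$ of $d+2$ points, fix a unit vector $a_S\in\R^N$ that is supported on $S$ and orthogonal to all affine functions.

Suppose that $f$ is $C^1$ and is controlled by $\Phi\in\mathcal K$. The first-order Taylor remainder of $f$ between two points of $S$ is bounded in absolute value by that of $\Phi$, which is at most $e(S,\Phi)$. Thus $|a_S^\top f|\le Ce(S,\Phi)$. For general $f\in\F_k$, mollify $f$ and its control from Lemma \ref{L:control}, and pass to the limit. This gives
\begin{equation}\label{l1}
\E\sum_{S\in\mathcal S}|a_S^\top f|\le Cm\theta^2\qquad\text{for all }f\in\F_k.
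\end{equation}

Average \eqref{l1} over functions with value vectors $\tau\xi$, where $\xi$ is a uniform sign vector. Since $\E_\xi|a_S^\top\xi|\ge\|a_S\|_\infty\ge c$, we get $\tau\le C\theta^2$. Hence $N\le Cb^{-1}\tau^{-q/2}$. This proves the last assertion of the theorem, and also \eqref{fat} when $d=2$. It further shows that $\pl(\theta)\le\pl(\tau)$.

\emph{Step 3: a Gaussian process.} Let $G$ be a centered Gaussian vector with covariance $V=\E\sum_{S\in\mathcal S}a_Sa_S^\top$. The groups are disjoint, so $V_{ii}\le1$ and $\sum_iV_{ii}=m$. Hence $\E\|G\|_1\ge c\sum_iV_{ii}^{1/2}\ge cm$, and
\begin{equation}\label{shatter}
c\tau m\le\E\sup_{f\in\F_k}G^\top f=\E\sup_{u\in\F_{k-1}}|G^\top u_+|.
\end{equation}
Let $u,v\in\F_{k-1}$ with $\|u-v\|_\Sigma\le\eta$, and put $D=u_+-v_+$. We have $|a_S^\top D|\le C\min(\eta,\theta)$, because $D$ is Lipschitz and $a_S$ annihilates constants. Together with \eqref{l1}, this yields
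\[
\operatorname{Var}(G^\top D)=\E\sum_{S\in\mathcal S}(a_S^\top D)^2\le Cm\min(\eta^2,\ \theta^2\eta,\ \theta^3).
\]
Chaining in \eqref{shatter} along supremum norm nets of $\F_{k-1}$ therefore gives
\begin{equation}\label{chain}
\tau\sqrt m\le C\sum_{\eta\le1\text{ dyadic}}\min\big(\eta,\ \theta\sqrt\eta,\ \theta^{3/2}\big)\sqrt{1+H(\eta,\F_{k-1},\|\cdot\|_\Sigma)}.
\end{equation}
Recall that $\sqrt m\ge cb^{-1/2}\theta^{-q/2}$.

If $k=1$, the entropy in \eqref{chain} is logarithmic and the sum is at most $\theta^{3/2}\pl(\theta)$. So $\tau\le\theta^{(q+3)/2}\pl(\theta)$.

In the remaining case, $k\ge2$ and $d\ge4$, so $1\le\gamma_{k-1}<2$. Insert the induction hypothesis in \eqref{chain}. Bound the minimum by $\eta$ when $\eta\le\theta^2$, and by $\theta\sqrt\eta$ otherwise. Each part of the sum is at most $b^{-1/2}\theta^{2-\gamma_{k-1}}\pl(\theta)$. So $\tau\le\theta^{q/2+2-\gamma_{k-1}}\pl(\theta)$.

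By \eqref{gamma}, both cases say that $\tau\le\theta^{q/\gamma_k}\pl(\tau)$. Thus $\theta^{-q}\le\tau^{-\gamma_k}\pl(\tau)$, which is \eqref{fat}.
\end{proof}

We next allow the slope to change gradually. Call a segment $J$ \emph{$b$-bent} for a convex $\Psi$ if the subgradients of the restriction of $\Psi$ to the line through $J$, taken at points of $J$, fill an interval of length at least $2b$.

\begin{lemma}\label{L:thick}
Assume \eqref{R}. Let $\Psi$ be convex and $2^L$-Lipschitz, and let $b,\tau\in(0,1]$ and $\ell\le3$. Let $E$ be a union of $b$-bent segments in $[-2,2]^d$, each of length at most $\ell$. Then, for $k\le L-1$,
\[
H(\tau,\F_k,\|\cdot\|_E)\le(1+\ell/\tau)\,b^{-1}\tau^{-\gamma}\pl(\tau).
\]
\end{lemma}

\begin{proof}
Write $x=(x_1,z)$. With $p$ ranging over $b\mathbb Z\cap[-2^L,2^L]$, set
\[
m_p(z)=\min_{|y|\le2}\{\Psi(y,z)-py\},\qquad\Psi_b(x_1,z)=\max_p\{px_1+m_p(z)\}.
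\]
Partial minimization preserves convexity, so $\Psi_b$ is convex. It is $2^{L+1}$-Lipschitz, and $\Psi_b\le\Psi$ where $|x_1|\le2$.

A $b$-bent segment contains points at which $\Psi(\cdot,z)$ has subgradients $p$ and $p+b$, for some $p\in b\mathbb Z$. The corresponding lines $px_1+m_p(z)$ and $(p+b)x_1+m_{p+b}(z)$ touch $\Psi$ at those points, so they also support $\Psi_b(\cdot,z)$ there. The latter function is piecewise affine with slopes in $b\mathbb Z$. It therefore has a slope jump of at least $b$ in the segment.

Consequently, every segment of $E$ meets $\Sigma'=\{x\in[-2,2]^d:\operatorname{diam}\partial\Psi_b(x)\ge b\}$. So $E$ lies within distance $\tau/4$ of a union of $C(1+\ell/\tau)$ translates $\Sigma'+ye_1$ with $|y|\le\ell$. Apply Theorem \ref{T:trace} at accuracy $\tau/2$ to the corresponding translates of $\Psi_b$, and take the common refinement of the covers.
\end{proof}

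\begin{proof}[Proof of Theorem \ref{T:slope}]
We use induction on $k$, the case $k=0$ being clear.

\emph{Step 1: single units.} We show that $\{u_+:u\in\F_{k-1}\}$ obeys the asserted bound. Partition $\F_{k-1}$ into cells of diameter at most $b$ in both $[\,\cdot\,]_w$ and $\|\cdot\|_\X$. The induction hypothesis bounds the entropy of the first requirement. The second costs $b^{-1-\gamma}\pl(b)$ by Lemma \ref{L:thick}, since $\X$ is a union of segments of length $2$ that are $1$-bent for $|x_1|$.

Fix one cell and a member $u_0$. Call a segment $I=[x,x']\subset\X$ of length at most $w$ \emph{steep} if $|u_0(x)-u_0(x')|\ge5bw$. For a subset $\mathcal C$ of the cell, call a steep segment \emph{undecided} unless the values $u(x),u(x')$, $u\in\mathcal C$, are all positive or all negative.

For $\tau=b,b/2,\dots,bw$ in turn, we refine the partition so that each cell $\mathcal C$ has the following property:
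\begin{equation}\label{inv}
|u-v|\le\tau\text{ at the endpoints of every undecided segment, for all }u,v\in\mathcal C.
\end{equation}
This holds initially for $\tau=b$. Suppose that it holds for some $\tau>bw$. Fix $u\in\mathcal C$, and let $\Psi$ control both $u$ and $u_+$, as in Lemma \ref{L:control}. Let $I$ be undecided, and extend it by $\tau/b$ at each end to a segment $J$. Then $J\subset[-2,2]^d$, and $J$ has length at most $3\tau/b$. We claim that $J$ is $b$-bent for $\Psi$.

First, $|u|\le\tau$ somewhere on $I$. Otherwise $u$ would have constant sign on $I$, and by \eqref{inv} the segment would not be undecided. Second, the mean slope of $u$ on $I$ is at least $4b$ in absolute value. If $J$ were not $b$-bent, then \eqref{control} would force $\partial_1u$ to have a fixed sign and absolute value above $2b$ almost everywhere on $J$. So $u$ would cross zero in the interior of $J$, and $\partial_1u_+$ would vary by more than $2b$ on $J$. This contradicts \eqref{control} for $u_+$, and proves the claim.

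Lemma \ref{L:thick} now splits $\mathcal C$ into at most $\exp\{b^{-2}\tau^{-\gamma}\pl(\tau)\}$ subcells, each of diameter at most $\tau/2$ on the union of the undecided segments. A segment that is undecided for a subcell is undecided for $\mathcal C$. Hence \eqref{inv} holds with $\tau/2$. Summing over the stages, the logarithm of the final number of cells is at most $b^{-2}(bw)^{-\gamma}\pl(bw)$.

Let $u,v$ lie in a final cell, and consider the increment of $u_+-v_+$ over a segment of length at most $w$. If the segment is not steep, the increments of $u$ and $v$ are each at most $6bw$, so this increment is at most $12bw$. If it is undecided, \eqref{inv} gives the bound $2bw$. Otherwise the increment is zero or equals that of $u-v$, and is at most $bw$. Thus $[u_+-v_+]_w\le12b$. Replacing $b$ by $b/12$ completes the step.

\emph{Step 2: convex hull.} We may take $b$ dyadic. For differences of members of $\F_k$, which are $2$-Lipschitz, $[\,\cdot\,]_w$ is within $b$ of a maximum over $M\le(C/(bw))^{d+1}$ fixed segments. It suffices to cover $\F_k$ in this discretized seminorm.

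Choose $\eta$-nets of $\{\pm u_+:u\in\F_{k-1}\}$ for dyadic $\eta\in[b,1]$, with the net $\{0\}$ for $\eta=1$. Each unit is then, up to an error $b$, a sum of increments, one from each of a family of sets $\mathcal D_\eta$. The elements of $\mathcal D_\eta$ have seminorm at most $3\eta$, and Step 1 gives
\[
\log|\mathcal D_\eta|\le\eta^{-2}(bw)^{-\gamma}\pl(bw).
\]
So every member of $\F_k$ is within $b$ of $\sum_\eta\operatorname{conv}\mathcal D_\eta$.

Let $K=\log_2(2/b)$. By random sampling and Hoeffding's inequality, each point of $\operatorname{conv}\mathcal D_\eta$ is within $b/K$ of an average of $n_\eta=\lceil C(K\eta/b)^2\log(2M)\rceil$ elements of $\mathcal D_\eta$. Sums of these averages approximate $\F_k$ within $2b$. The logarithm of their number is at most
\[
\sum_\eta n_\eta\log|\mathcal D_\eta|\le b^{-2}(bw)^{-\gamma}\pl(bw).
\]
Rescaling $b$ by a constant completes the proof.
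\end{proof}

\subsection{Upper Bounds}

\begin{proof}[Proof of Proposition \ref{P:probes}]
Take $j=1$ and put $\mathcal E(g,v)=\int_\X\partial_1g\,\partial_1v\,dx$. For $g\in\F_L$, the derivative $\partial_1g$ is bounded by $1$. By \eqref{control}, its variation along each line parallel to $e_1$ is at most $2^{L+1}$. Integration by parts gives
\begin{equation}\label{energy}
|\mathcal E(g,v)|\le C\|v\|_\X\qquad\text{for all Lipschitz }v.
\end{equation}

Extend functions on $\X$ in the first variable by even reflection at $\pm1$, with period $4$. For the extension, define
\[
K_wg(x)=\frac1{2w}\int_{-w}^wg(x+ye_1)\,dy,\qquad\Pi_w=K_w-K_{2w}.
\]
Then $K_2g$ does not depend on $x_1$, and $\partial_1K_wg$ vanishes at $x_1=\pm1$. Also, $\partial_1^2K_wg$ is a difference quotient of $\partial_1g$. For $w\le1$ we obtain
\begin{equation}\label{smooth}
\|g-K_wg\|_\X\le w[g]_w,\qquad\|\Pi_wg\|_\X\le3w[g]_w,\qquad\|\partial_1^2\Pi_wg\|_2\le\frac2w\|\partial_1g\|_2.
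\end{equation}

For dyadic $w\in[t,1]$, Theorem \ref{T:slope} with $b=t/w$ partitions $\F_L$ into at most $\exp\{w^2t^{-2-\gamma}\pl(t)\}$ cells of $[\,\cdot\,]_w$-diameter at most $t/w$. In each cell choose $\tilde g$ such that $\|\partial_1\tilde g\|_2$ is within $\sqrt t$ of its infimum over the cell. Let $\Z_{1,w}$ consist of the functions
\[
\zeta=-\frac{\partial_1^2\Pi_w\tilde g}{2\|\partial_1\tilde g\|_2},
\]
with $0/0=0$. Each of them integrates to zero in $x_1$. With \eqref{smooth}, this proves the first two assertions.

Now let $g\in\F_L$, and let $\tilde g_w$ be the representative of its cell at resolution $w$. We have
\[
g=K_2g+\sum_w\Pi_w\tilde g_w+\Big\{\sum_w\Pi_w(g-\tilde g_w)+(g-K_tg)\Big\}.
\]
By \eqref{smooth}, the term in braces is uniformly at most $Ct\log(e/t)$. Apply $\mathcal E(g,\cdot)$ to both sides. Use \eqref{energy} for the term in braces, and integrate the others by parts. Since $\|\partial_1\tilde g_w\|_2\le\|\partial_1g\|_2+\sqrt t$, we get
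\[
\|\partial_1g\|_2^2\le2\big(\|\partial_1g\|_2+\sqrt t\big)\sum_w\max_{\zeta\in\Z_{1,w}}\Big|\int_\X g\zeta\,dx\Big|+Ct\log(e/t).
\]
Solving this quadratic inequality gives the third assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:est}]
On the event in (F2), every $g\in\F_L$ and $\zeta\in\Z_{j,w}$ satisfy
\[
\int_\X g\zeta\,dx-\frac{\sqrt{2\kappa}}w\Big(\frac1n\sum_ig(X_i)^2\Big)^{1/2}\le\frac{C\log^{3/2}n}{w\sqrt n}.
\]
The left side is the minimum of $\int g\zeta\,dx-n^{-1}\sum_ia_ig(X_i)$ over the weights allowed in \eqref{imbalance}. The class $\F_L$ is convex and symmetric. By the minimax theorem, the imbalance of $a^\zeta$ is therefore bounded by the right side. As $w\ge t$ and $nt^3\ge c$, it is at most $\sqrt t\log^Cn$.

Given the features, $n^{-1}\sum_ia_i^\zeta\epsilon_i$ is sub-Gaussian with variance proxy $2\kappa\sigma^2/(nw^2)$. There are at most $C\log n$ pairs $(j,w)$. So with probability at least $1-1/n$, for all probes,
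\[
\Big|\frac1n\sum_ia_i^\zeta\epsilon_i\Big|\le C\Big(\frac{\log|\Z_{j,w}|+\log n}{nw^2}\Big)^{1/2}\le\Big(\frac{t^{-2-\gamma}}n\Big)^{1/2}\log^Cn\le\sqrt t\log^Cn.
\]
The last step uses $nt^{3+\gamma}\ge c$.

On both events, $M_n(f_0)$ and $M_n(f_n)$ are at most $\sqrt t\log^Cn$. Put $g=(f_n-f_0)/(2B)\in\F_L$. Then $|n^{-1}\sum_ia_i^\zeta g(X_i)|\le\sqrt t\log^Cn$ for every probe. By the imbalance bound, $|\int g\zeta\,dx|$ obeys a bound of the same form. Proposition \ref{P:probes} gives $\|\partial_jg\|_2\le\sqrt t\log^Cn$ for every $j$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:adapt}]
For each $k\le L$, take the probes for variable $j$ and depth $k$, with a dyadic $t_k$ of order $n^{-1/(3+\gamma_{k-1})}$. Compute their weights from \eqref{imbalance}, still with the supremum over $\F_L$. Let $T_k$ be the maximum of $|n^{-1}\sum_ia_i^\zeta Y_i|$ over these probes.

By the preceding proof, with a union bound that also runs over $k$, there is a constant $C_2$ such that with probability at least $1-2/n$,
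\[
\Big|T_k-\max_\zeta\Big|\int_\X f_0\zeta\,dx\Big|\Big|\le\sqrt{t_k}\log^{C_2}n\qquad\text{for all }k.
\]
Reject if $T_k>\sqrt{t_k}\log^{C_2}n$ for some $k$. Under $H_0$, the function $f_0$ does not depend on $x_j$ on $\X$, so all the integrals vanish. If $f_0\in B\F_k$ and $\lambda_j\ge t_k\log^Cn$ with $C$ large, Proposition \ref{P:probes} shows that some integral exceeds $2\sqrt{t_k}\log^{C_2}n$ in absolute value.
\end{proof}

\subsection{Lower Bound}

For a function on $\X$, let $|f|_k$ be the least $A\ge0$ such that $f$ agrees on $\X$ with a member of $A\F_k$. For a complex function, add the values for the real and imaginary parts. This norm dominates $\|f\|_\X$, is nonincreasing in $k\ge1$, and is lower semicontinuous under uniform convergence.

Let $u$ be real, $M=\|u\|_\X$ and $\varphi\in C^2(\R)$. Taylor's formula reads
\[
\varphi(u)=\varphi(0)+\varphi'(0)\{u_+-(-u)_+\}+\int_0^M\{\varphi''(y)(u-y)_++\varphi''(-y)(-u-y)_+\}\,dy.
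\]
Since $|\pm u-y|_k\le2|u|_k$ for $0\le y\le M$, it follows that
\begin{equation}\label{comp}
|\varphi(u)|_{k+1}\le|\varphi(0)|+2|u|_k\Big(|\varphi'(0)|+\int_{-M}^M|\varphi''|\Big).
\end{equation}
Normalize $u$ and $v$ to have supremum norm one, and apply \eqref{comp} to $4uv=(u+v)^2-(u-v)^2$. This gives
\begin{equation}\label{prod}
|uv|_{k+1}\le C\big(|u|_k\|v\|_\X+\|u\|_\X|v|_k\big),
\end{equation}
which extends to complex functions.

Write $x=(x_1,z)$, and put $s_k=q/\gamma_k$ for $k\ge1$. Then $s_k\ge2$, $s_1=(q+3)/2$ and $s_{k+1}=q/2+2-q/s_k$. For dyadic $r\le1$, let $\mathcal Q_r$ be the tiling of $[-1,1]^q$ by cubes $Q$ of side $r$, with centers $z_Q$.

\begin{lemma}\label{L:random}
Let $\psi$ be a smooth function supported in $[-1,1]^q$, and let the $a_Q$ be independent and centered with $|a_Q|\le1$. Set $F(z)=\sum_{Q\in\mathcal Q_r}a_Q\psi((z-z_Q)/r)$. Then, for $1\le k\le L$,
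\[
\E|F|_k\le C_\psi\,r^{-s_k}\sqrt{\log(2/r)}.
\]
\end{lemma}

\begin{proof}
Call a complex random vector $\xi$ $A$-sub-Gaussian if $\E\exp(\operatorname{Re}\sum\bar c_\nu\xi_\nu)\le\exp(A^2\sum|c_\nu|^2/2)$ for all complex $c_\nu$. Let $R\ge1$ be dyadic, and let
\[
T(z)=\sum_{\nu\in\mathbb Z^q\cap[-R,R)^q}\xi_\nu e^{i\nu^\top z}
\]
have a $1$-sub-Gaussian coefficient vector. We first show that
\begin{equation}\label{trig}
\E|T|_k\le CR^{q/2+s_k}\sqrt{\log2R}.
\end{equation}
For $k=1$, (F3) gives $|T|_1\le CR^{s_1}(\sum|\xi_\nu|^2)^{1/2}$, which suffices. We also have $\E\|T\|_\X\le CR^{q/2}\sqrt{\log2R}$. Indeed, by Bernstein's inequality for trigonometric polynomials, the supremum of $|T|$ is comparable to its maximum on a grid of $CR^q$ points.

To pass from $k$ to $k+1$, let $R'$ be the largest dyadic number not exceeding $R^{2/s_k}$. Then $1\le R'\le R$. Split the frequencies into $(R/R')^q$ cubes of side $2R'$, with centers $\omega$. This writes $T=\sum_\omega e^{i\omega^\top z}T_\omega$, where each $T_\omega$ has the form of $T$ with $R'$ in place of $R$. By \eqref{comp}, $|e^{i\omega^\top z}|_k\le CR^2$. So \eqref{prod} and the induction hypothesis give
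\[
\E|T|_{k+1}\le C(R/R')^q(R')^{q/2}\big(R^2+(R')^{s_k}\big)\sqrt{\log2R}\le CR^{q+2-q/s_k}\sqrt{\log2R}.
\]
The last exponent equals $q/2+s_{k+1}$, which proves \eqref{trig}.

The function $F$ is supported in $(-\pi,\pi)^q$, and we expand it in a Fourier series there. Let $\psi_Q=\psi((\cdot-z_Q)/r)$. These functions have boundedly overlapping supports. Hence any trigonometric polynomial $U$ satisfies
\[
\sum_Q\Big|\int\psi_Q\bar U\Big|^2\le Cr^q\int|U|^2,
\]
with integrals over $(-\pi,\pi)^q$. If all frequencies of $U$ have length at least $R/2$, we may replace $(\psi_Q,U)$ by $(\Delta^K\psi_Q,\Delta^{-K}U)$, where $\Delta$ is the Laplacian. The bound then gains a factor $C_K(rR)^{-4K}$.

Split the frequencies into the cube $[-1/r,1/r)^q$ and the shells $[-R,R)^q\setminus[-R/2,R/2)^q$ for dyadic $R>1/r$. By Hoeffding's lemma, the coefficients of $F$ in the part with index $R\ge1/r$ form a $C_Kr^{q/2}(rR)^{-2K}$-sub-Gaussian vector. Apply \eqref{trig} to each part and sum, with $2K>q/2+s_k$.
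\end{proof}

\begin{proof}[Proof of Theorem \ref{T:lower}]
Take $j=1$ and put $\varepsilon=\log^{-2}n$. Let $\beta$ be the $q$th derivative of a smooth function supported in $[-1,1]$, normalized so that $\int\beta^2=1$.

Consider a random regression function $f$ with $|f|\le\sigma$, and an independent copy $\tilde f$. Let $\chi^2$ be the chi-square divergence of the resulting mixture law of the data from the law under $f_0=0$. Using $e^y\le1+y+y^2$ for $|y|\le1$, we have
\begin{equation}\label{chi}
1+\chi^2=\E\Big(\int e^{f\tilde f/\sigma^2}dP\Big)^n\le\E\exp\Big\{\frac n{\sigma^2}\int f\tilde f\,dP+\frac n{\sigma^4}\int f^2\tilde f^2dP\Big\}.
\end{equation}
It suffices to construct $f$ with $\lambda_1\ge c\varepsilon^2\rho_n$, $\mathbb P(|f|_L\le B)\to1$ and $\chi^2\to0$. The average power of any test, conditionally on $|f|_L\le B$, is then at most $\E_0T+o(1)$.

For $L=1$, take $f=\varepsilon h\beta(x_1/h)$ with $h=n^{-1/3}$. Then $|f|_1\le C\varepsilon$ by \eqref{comp}, $\lambda_1\ge c\varepsilon^2h$, and the exponent in \eqref{chi} is $O(\varepsilon^2)$. From now on let $L\ge2$.

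\emph{Step 1: a ridge along a random hypersurface.} Put $s=s_{L-1}$. Choose a dyadic $\ell$ such that $h=\ell^s$ is of order $\rho_n$. Then $nh^3\ell^q=nh^{3+\gamma}$ is of order one.

Let $\psi:\R^q\to\R^q$ be smooth and supported in $[-1,1]^q$, with $\psi(y)=y$ on $[-1/2,1/2]^q$. Let $\phi_0:\R^q\to[0,1]$ be smooth, nonzero and supported in $(-1/2,1/2)^q$. Take independent vectors $a_Q$, uniform on $[-1,1]^q$, and independent uniform signs $\xi_S$. Define
\[
v(z)=c_0\sum_{\substack{\ell\le r\le1\\ r\text{ dyadic}}}r^s\sum_{Q\in\mathcal Q_r}a_Q^\top\psi\Big(\frac{z-z_Q}r\Big),\qquad\phi(z)=\sum_{S\in\mathcal Q_\ell}\xi_S\,\phi_0\Big(\frac{z-z_S}\ell\Big),
\]
where the constant $c_0>0$ is small enough that $|v|\le1/2$ always. Set
\[
f(x_1,z)=\varepsilon h\,\beta\Big(\frac{x_1-v(z)}h\Big)\phi(z).
\]
For large $n$ the ridge lies inside $\X$, so $\|\partial_1f\|_2^2=\varepsilon^2h\,2^q\int\phi_0^2$. Hence $\lambda_1\ge c\varepsilon^2\rho_n$.

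\emph{Step 2: the ridge is a network of depth $L$.} Choose $\Gamma\in C_c^\infty(\R^2)$ with $\Gamma(y_1,y_2)=\beta(y_1)y_2$ for $|y_2|\le1$. Let $e_\vartheta=(\cos\vartheta,\sin\vartheta)$. Fourier inversion in polar coordinates gives
\[
\Gamma(y)=\int_0^\pi\Gamma_\vartheta(e_\vartheta^\top y)\,d\vartheta,\qquad\Gamma_\vartheta(u)=\frac1{4\pi^2}\int_\R|\omega|\,\hat\Gamma(\omega e_\vartheta)e^{i\omega u}d\omega.
\]
The functions $\Gamma_\vartheta$ are real, and $|\Gamma_\vartheta(0)|$, $|\Gamma_\vartheta'(0)|$ and $\int_\R|\Gamma_\vartheta''|$ are bounded uniformly in $\vartheta$. The last bound holds because $|\omega|^3\hat\Gamma(\omega e_\vartheta)$ is bounded in $H^1(\R)$.

Now $f=\varepsilon\int_0^\pi h\Gamma_\vartheta(u_\vartheta/h)\,d\vartheta$, where $u_\vartheta=(x_1-v)\cos\vartheta+h\phi\sin\vartheta$. Applying \eqref{comp} with $\varphi=h\Gamma_\vartheta(\cdot/h)$ gives
\[
|f|_L\le C\varepsilon\big(1+|v|_{L-1}+|h\phi|_{L-1}\big).
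\]
By Lemma \ref{L:random}, applied at each of the $O(\log n)$ scales, the right side has expectation at most $C\varepsilon\log^{3/2}n$. Thus $\mathbb P(|f|_L\le B)\to1$.

\emph{Step 3: reduction to an overlap.} The second term in the exponent of \eqref{chi} is at most $C\varepsilon^4nh^5\le C\varepsilon^4h^{2-\gamma}$, which tends to zero. For the first term, put $\Lambda(u)=\int\beta(y)\beta(y+u)\,dy$ and
\[
I_S=\int\phi_0(y)^2\,\Lambda\Big(\frac{(v-\tilde v)(z_S+\ell y)}h\Big)dy,\qquad W=\sum_{S\in\mathcal Q_\ell}I_S^2.
\]
Here and below, tildes refer to the independent copy. We have $|I_S|\le1$. The first term equals $A_n\sum_S\xi_S\tilde\xi_SI_S$, where $A_n=2^{-d}\sigma^{-2}\varepsilon^2nh^3\ell^q\le C\varepsilon^2$. Averaging over the signs yields
\begin{equation}\label{overlap}
1+\chi^2\le(1+o(1))\,\E\exp(A_n^2W/2).
\end{equation}

\emph{Step 4: a random tilt destroys the overlap.} Let $S\in\mathcal Q_\ell$ and $S\subset Q\in\mathcal Q_r$. We claim that
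\begin{equation}\label{tilt}
\E\big[I_S^2\mid\text{all variables other than }a_Q\big]\le C(\ell/r)^q.
\end{equation}
Write $\Lambda(u)=\int e^{i\omega u}\pi_\beta(d\omega)$, where $\pi_\beta$ is the probability measure with density $|\hat\beta|^2/(2\pi)$. Since $\beta$ is a $q$th derivative, $\int|\omega|^{-q}\pi_\beta(d\omega)<\infty$.

On $S$, the term of $v$ that involves $a_Q$ is exactly $c_0r^{s-1}a_Q^\top(z-z_Q)$. Therefore, on the support of $\phi_0$,
\[
\frac{(v-\tilde v)(z_S+\ell y)}h=c_0(r/\ell)^{s-1}a_Q^\top y+U(y)+U_0,
\]
where $U$ does not depend on $a_Q$, and $U_0$ does not depend on $y$. By Jensen's inequality,
\[
I_S^2\le\int\Big|\int\phi_0(y)^2e^{i\omega U(y)}\exp\big\{i\omega c_0(r/\ell)^{s-1}a_Q^\top y\big\}dy\Big|^2\pi_\beta(d\omega).
\]
The inner integral is a rescaled Fourier transform evaluated at $a_Q$, and $a_Q$ has a bounded density. By Plancherel's theorem, the mean of its squared modulus is at most $C|\omega|^{-q}(\ell/r)^{q(s-1)}$. Since $s\ge2$, this proves \eqref{tilt}.

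\emph{Step 5: moments of the overlap.} Taking $r=1$ in \eqref{tilt} gives $\E W\le C$. Now fix $S_1,\dots,S_m,S\in\mathcal Q_\ell$, not necessarily distinct, and let $D=\min_i\|z_S-z_{S_i}\|_\infty$.

If $D\ge2\ell$, take the dyadic $r\in(D/4,D/2]$ and the cube $Q\in\mathcal Q_r$ containing $S$. Note that $\ell\le r\le1$. The vector $a_Q$ affects $v$ only within supremum distance $(3r-\ell)/2$ of $z_S$. Every $S_i$ is at distance at least $2r-\ell/2$ from $z_S$. So $I_{S_1},\dots,I_{S_m}$ do not depend on $a_Q$, and \eqref{tilt} applies. If $D<2\ell$, use $I_S^2\le1$. In both cases,
\[
\E\Big[I_S^2\prod_{i=1}^mI_{S_i}^2\Big]\le C(1+D/\ell)^{-q}\,\E\prod_{i=1}^mI_{S_i}^2.
\]
The sum of $(1+D/\ell)^{-q}$ over $S$ is at most $Cm\log n$. Hence $\E W^{m+1}\le Cm\log n\;\E W^m$, and so $\E W^m\le m!\,(C\log n)^m$. Since $A_n^2\le C\log^{-8}n$,
\[
\E\exp(A_n^2W/2)\le\sum_{m\ge0}(C\log^{-7}n)^m\longrightarrow1.
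\]
By \eqref{overlap}, $\chi^2\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The upper bounds follow from Theorem \ref{T:est} and Corollary \ref{C:test}. The lower bound on $\rho_n^\star$ follows from Theorem \ref{T:lower}, because $\alpha<1/2$.

Suppose that a gradient estimator has squared $L^2(\mu)$ error at most $\delta$ with probability at least $1-\alpha$, uniformly over the model. Reject $H_0$ when its $j$th component has squared norm above $\delta$. This test separates $\lambda_j=0$ from $\lambda_j>4\delta$, so $\delta\ge\rho_n^\star/4$.

Finally, the upper bounds use \eqref{R} only through Theorem \ref{T:trace}. When $d=3$, the last assertion of that theorem allows all the subsequent proofs of upper bounds to be read with $\gamma$ replaced by $q/2=1$.
\end{proof}

\end{document}
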